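# Overfitting Helps MCMC Find Higher-Order Interactions: Mixing Times of Bayesian Neural Networks for the Functional ANOVA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Tensor Product Neural Networks (Bayesian-TPNN) use MCMC to search for the components of a functional ANOVA model. A pure interaction of order $d$ among $p$ inputs improves the population fit only when all $d$ variables are present, so one expects the search to take about $p^d$ steps. In this work, we show that this expectation is false, because overfitting the irrelevant inputs guides the chain to the relevant ones. We study Bayesian-TPNN with a learned pool of input variables in ultra-high dimension, and reversible samplers that draw new variables without looking at the data. Under a strong sparsity prior, the optimal exponent of $p$ in the mixing time equals the leap complexity, which is $d$ for a pure interaction. Under a weak prior, we give an exact formula for it in terms of conditional variances of the response. For true TPNNs of bounded size, we obtain mixing time $p^{O(\log d)}$ without any heredity condition, and the logarithm is sharp. For product interactions, enlarging the pool stepwise finds the interaction in $p^{C}$ steps per stage, with $C$ independent of $d$.

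## 1 Introduction

The functional ANOVA model explains a regression function through low-dimensional components. Its main computational difficulty is that there are about $p^d$ components of order $d$. Park et al. (2025) proposed Bayesian-TPNN, which explores them by MCMC. They proved posterior consistency for fixed $p$ and suggested learning the input selection probabilities when $p$ is large. Park et al. (2026) regard the cost of this exploration as a main limitation of the method. Neither paper quantifies the cost.

For linear regression, Yang et al. (2016) prove rapid mixing under a sufficiently strong sparsity prior. Tan et al. (2024) give hitting time lower bounds for Bayesian tree ensembles as the sample size grows in fixed dimension. For a kernel objective with a linear computing budget, Liu & Ruan (2020) recover hierarchical interactions from about $\log p$ observations, but their guarantee for pure interactions needs about $p^{2(d-1)}\log p$.

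The natural benchmark is the *leap complexity* $\ell$ of Abbe et al. (2023), the largest number of variables that must be found at once to improve the fit. Joshi et al. (2024) show that algorithms using noisy gradients of the squared loss have query complexity of order $p^{\ell}$. This barrier can be avoided by deliberately using second moments (Andoni et al., 2014; Jiang & Liu, 2014; Kong et al., 2017), or by reusing batches in gradient descent (Dandi et al., 2024). A Metropolis–Hastings chain for Gaussian regression merely compares residual sums of squares.

In this paper, we show that such a chain also breaks the barrier. *The main idea is that an incomplete set $T$ of relevant variables, although useless for predicting the response, shows where the residual variance is large. Some irrelevant variable fits the residual in that region by chance, and the resulting gain in log-likelihood is proportional to the largest conditional variance given $\mathbf x_T$. For a TPNN, the signal part of this variance can be made to grow geometrically with $|T|$, so the spurious fits lead the chain to the true interaction.* Grünwald & van Ommen (2017) showed that homoscedastic posteriors can overfit heteroscedastic data. Here such overfitting speeds up computation.

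Our contributions are as follows.

- We determine the optimal mixing exponent for a general regression function under a weak prior and under a strong prior (Theorem 3.1).
- We prove that the exponent is logarithmic in the interaction order for every true TPNN (Theorem 3.2).
- For pure product interactions, we show that the logarithm is sharp (Theorem 4.1) and that a stepwise schedule removes it from the search time (Theorem 4.2).

## 2 Preliminaries

### 2.1 Notation

We write $[p]=\{1,\dots,p\}$, $\mathbf x_S=(x_j,j\in S)$ and $\sigma(t)=1/(1+e^{-t})$. The norm $\|\cdot\|$ is the $L^2$ norm for the uniform distribution, and $\|f\|_{C^1}=\|f\|_\infty+\max_j\|\partial_jf\|_\infty$. A bound $A\le p^{c+o(1)}$ means that, for every $\varepsilon>0$, $A\le p^{c+\varepsilon}$ with probability tending to one over the data. Lower bounds are read in the same way.

### 2.2 Probability model for the likelihood

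We observe $n$ independent copies of $(\mathbf X,Y)$, where
$$\mathbf X\sim\text{Uniform}[0,1]^p,\qquad Y=f_0(\mathbf X_{R_0})+\epsilon,\qquad \epsilon\sim N(0,\sigma_\epsilon^2),$$
and $\epsilon$ is independent of $\mathbf X$. The unknown set $R_0$ has size $s\ge1$, and $f_0$ depends on each of its arguments. Integrating the noise variance against an $\mathrm{IG}(a_\eta,b_\eta)$ prior gives the likelihood
$$L(f)=\big(2b_\eta+\mathrm{RSS}(f)\big)^{-(n/2+a_\eta)},\qquad \mathrm{RSS}(f)=\sum_{i=1}^n(Y_i-f(\mathbf X_i))^2 .$$

### 2.3 Functional ANOVA model

Let $f_0=\sum_{S\subseteq R_0}f_{0,S}$ be the ANOVA decomposition. For $T\subseteq R_0$, put $f_0^T=\mathbb E[Y\mid\mathbf X_T]=\sum_{S\subseteq T}f_{0,S}$ and
$$w(T)=\mathbb E\,\mathrm{Var}(Y\mid \mathbf X_T),\qquad W(T)=\max_{\mathbf x_T}\mathrm{Var}(Y\mid \mathbf X_T=\mathbf x_T),\qquad v(T)=\frac{W(T)}{w(T)}\ge1 .$$
For $T\subseteq T'\subseteq R_0$, we say that $T'$ *improves on* $T$ if $w(T')<w(T)$. Otherwise $f_0^{T'}=f_0^T$ and $W(T')\ge W(T)$. The set $R_0$ improves on each of its proper subsets, and $v(R_0)=1$. The leap complexity is
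$$\ell=\max_{T\subsetneq R_0}\min\{|T'\setminus T|:\ T'\text{ improves on }T\}.$$

### 2.4 Tensor Product Neural Networks

A TPNN, or network, on a set $R$ is a function
$$f(\mathbf x)=\sum_{k=1}^K\beta_k\prod_{j\in S_k}\phi(x_j\mid b_{j,k},\gamma_{j,k}),\qquad \phi(x\mid b,\gamma)=1-\frac{\sigma((x-b)/\gamma)}{\int_0^1\sigma((u-b)/\gamma)\,du},$$
with $S_k\subseteq R$, $b_{j,k}\in[0,1]$ and $\gamma_{j,k}>0$. Its summands are called nodes. This is the basis used in the theory of Park et al. (2025). Each factor integrates to zero, so $f^T=\mathbb E[f\mid\mathbf X_T]$ is the sum of the nodes with $S_k\subseteq T$.

## 3 Bayesian-TPNN with a Learned Pool of Variables

### 3.1 Prior

We let the network draw its variables from a *pool* $R\subseteq[p]$, which is itself a parameter. Priors of this kind are used by Yang & Tokdar (2015) and Linero (2018).

**Prior for $R$.** For a cap $D\ge s$ and a strength $a\ge1$, let $\pi(R)\propto p^{-a|R|}\,\mathbb I(|R|\le D)$.

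**Prior for the network given $R$.** Let $\pi(K=k)\propto n^{-C_0k}$ for $0\le k\le K_{\max}$. Independently, draw $S_k$ uniformly from the subsets of $R$, $\beta_k\sim N(0,\sigma_\beta^2)$, $b_{j,k}\sim\text{Uniform}(0,1)$ and $\gamma_{j,k}\sim\text{Gamma}(a_\gamma,b_\gamma)$. We write $\pi_R$ for this law conditioned on the network being *admissible*:
$$|\beta_k|\le n,\qquad 1/n\le\gamma_{j,k}\le n,\qquad \|f\|_{C^1}\le\xi .$$

A state $\theta$ consists of a pool and a network on it. The posterior is denoted by $\Pi$.

### 3.2 MCMC algorithm for posterior sampling

We call a $\Pi$-reversible kernel $P$ **blind** if, for some constant $C$ and every state $\theta$ with pool $R$,
$$P(\theta,\{\text{pool}=R'\})\le Cp^{-|R'\setminus R|}\qquad\text{for all }R'. \tag{1}$$
Thus new variables are drawn essentially uniformly, and everything else may depend on the data in any way. Metropolis–Hastings versions of the birth, death, Adding, Deleting, Changing and Langevin moves of Park et al. (2025) are blind when run within the pool. So is the following move.

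**Refresh.** Keep a uniformly random subset of $R$. Draw $k$ uniformly from $\{0,\dots,D\}$ and add $k$ uniformly random variables from outside $R$. Call the result $R'$, and reject if $|R'|>D$. Draw $f'\sim\pi_{R'}$ and accept with probability
$$\min\Big\{1,\frac{\pi(R')q(R',R)L(f')}{\pi(R)q(R,R')L(f)}\Big\},$$
where $q(R,R')\asymp p^{-|R'\setminus R|}$ is the probability of proposing $R'$.

Let $P_*$ stay put with probability $1/2$, apply Refresh with probability $1/4$, and apply an arbitrary blind kernel with probability $1/4$. We measure cost by
$$t_{\rm mix}(P)=\min\{t:\ \sup_\theta\|P^t(\theta,\cdot)-\Pi\|_{TV}\le1/4\}.$$

### 3.3 Mixing time

All theorems assume conditions (S.1)–(S.3) in Section A.1 of the Appendix. They require $\log n\ll\log p\ll n$ and a slowly growing $K_{\max}$. They cover every fixed TPNN $f_0$, and every $C^1$ function when $n/\log p$ diverges slowly enough.

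With minima taken over $T\subseteq T'\subseteq R_0$, define
$$\mu_D=\max_{T\subseteq R_0}\min_{T'}\Big\{|T'\setminus T|+(D-|T|)\frac{W(T)}{W(T')}\,\mathbb I\big(w(T')=w(T)\big)\Big\},$$
$$\ell_M=\max_{T\subsetneq R_0}\min_{T'}\big\{|T'\setminus T|:\ T'\text{ improves on }T\ \text{ or }\ W(T')\ge M\,W(T)\big\}.$$

**Theorem 3.1 (Mixing exponents).**

1. *If $a=1$, every blind kernel has $t_{\rm mix}\ge p^{\mu_D-o(1)}$, and $t_{\rm mix}(P_*)=p^{\mu_D+o(1)}$.*
2. *If $a\ge2$, then $t_{\rm mix}(P_*)\le p^{\min\{\ell,\ \ell_{3aD}+1/2\}+o(1)}$.*
3. *If $a\ge\max\{2,\max_Tv(T)\}$, every blind kernel has $t_{\rm mix}\ge p^{\ell-o(1)}$, and $t_{\rm mix}(P_*)=p^{\ell+o(1)}$.*

*Moreover, $\Pi(R=R_0)\to1$ in probability for every $a>1$.*

By the last statement, the posteriors for different $a>1$ merge in total variation. Their mixing times can nevertheless be very different.

**Theorem 3.2 (No heredity is needed).** *Let $f_0$ be a TPNN with at most $K_0$ nodes and all $\gamma_{j,k}\in[\gamma_-,\gamma_+]\subset(0,\infty)$. Let $\rho$ be the smallest nonzero value of $\|f_{0,S}\|^2$ over $S\neq\emptyset$. There is a constant $C$, depending only on $K_0,\gamma_-,\gamma_+$, such that for $a\ge2$,*
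$$t_{\rm mix}(P_*)\le p^{\,2+C\log\left(3aD(1+\sigma_\epsilon^2/\rho)\right)}$$
*with probability tending to one.*

The supports of the nodes may overlap arbitrarily. If the orders are at most $d$, one may take $D=K_0d$. At a fixed signal-to-noise ratio the exponent is then $O(\log d)$, whereas $\ell$ can equal $d$.

**Remark 3.3.** Some structure is necessary. For $f_0=\cos(2\pi\sum_{j\le d}x_j)$ we have $v\equiv1$, so the exponent is $d$ for every $a\ge2$.

## 4 Pure Interactions

In this section $f_0=\prod_{j\in R_0}g_j(x_j)$, where $|R_0|=d$ and each $g_j$ integrates to zero. A single TPNN node has this form. Put $\rho=\|f_0\|^2$ and $\kappa_j=\|g_j\|_\infty^2/\|g_j\|^2$. Continuity gives $\kappa_j>1$. We have $\ell=d$ and
$$w(T)=\sigma_\epsilon^2+\rho,\qquad W(T)=\sigma_\epsilon^2+\rho\prod_{j\in T}\kappa_j\qquad(T\subsetneq R_0). \tag{2}$$

**Theorem 4.1 (The logarithm is sharp).** *Let all $\kappa_j=\kappa$, let $a\ge2$, and put $e=\min\{d,\log_\kappa D\}$. There is $C=C(\kappa,a,\sigma_\epsilon^2/\rho)$ such that, with probability tending to one, $t_{\rm mix}(P_*)\le p^{e+C}$ and every blind kernel has $t_{\rm mix}\ge p^{e-C}$.*

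For an exact example, take $a=1$, $D=d$, $\kappa=3$ and $\rho/\sigma_\epsilon^2=5$. The exponent $\mu_D$ is about $3.30$ for $d=10$ and $4.74$ for $d=50$. Under the strong prior of Theorem 3.1(3), the exponents are $10$ and $50$.

The logarithm comes from pools that hold many irrelevant variables. Raising the cap gradually avoids these pools.

**Theorem 4.2 (An exponent free of the order).** *Let all $\kappa_j\ge\kappa>1$ and $a\ge1$. There is an integer $C=C(\kappa,a,\sigma_\epsilon^2/\rho)$ with the following property. Start from the empty pool and apply Refresh $p^C$ times with each of the caps $D=1,2,\dots,d$ in turn. Then the final pool is $R_0$ with probability tending to one.*

## 5 Conclusion

The cost of finding higher-order components by blind MCMC depends on the conditional variances of the response as well as on its ANOVA structure. A prior strong enough to suppress all overfitting can raise the exponent from order $\log d$ to $d$ without changing the limiting posterior.

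The results concern the exponent of $p$ for independent inputs. The factors $p^{o(1)}$ include $\exp(O(K_{\max}\log n))$ and constants depending on $d$. The pool prior, the $C^1$ truncation and the Refresh move modify the original method, and we claim no upper bound for the unmodified sampler. Dependent inputs, and the exact exponent for intermediate $a$, remain open.

# Appendix

## A Regularity conditions and notations for the proofs

### A.1 Regularity conditions

- **(S.1)** The function $f_0$, the variance $\sigma_\epsilon^2>0$ and all hyperparameters except $K_{\max}$ are fixed as $n\to\infty$.
- **(S.2)** $K_{\max}\to\infty$, $K_{\max}\log n=o(\log p)$ and $\log p=o(n)$.
- **(S.3)** There are networks $f_n$ on $R_0$ with at most $K_{\max}/2$ nodes, $|\beta_k|\le\sqrt{\log n}$, $2/n\le\gamma_{j,k}\le\log n$ and $\|f_n\|_{C^1}\le\xi/2$, such that $n\|f_n-f_0\|_\infty^2=o(\log p)$.

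Condition (S.3) implies that $f_0$ is Lipschitz. If $\xi>2\|f_0\|_{C^1}$, it holds for every TPNN with $f_n=f_0$.

For such $\xi$ it also holds for any $f_0\in C^1$ if $n/\log p$ diverges slowly enough, because networks are dense in $C^1$. Indeed, a measure on $[0,1]$ annihilating $\sigma'(\cdot-b)$ for all $b\in[0,1]$ does so for all real $b$, by analyticity. It is therefore zero, since the Fourier transform of $\sigma'$ has no zeros. This gives density in one variable, and products then approximate all polynomials.

### A.2 Additional notations

We write a pool as $R=T\cup N$, with $T\subseteq R_0$ and $N\cap R_0=\emptyset$. Let $\Omega_T$ be the set of states whose pool has relevant part $T$. Put
$$L_T=L(f_0^T),\qquad Z(R)=\int L\,d\pi_R,\qquad \Lambda(R)=\max\Big\{1,\ \sup_f L(f)/L_T\Big\},$$
where the supremum is over admissible networks on $R$. For a given $T$, put $r=Y-f_0^T(\mathbf X)$ and
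$$G(g)=\sum_{i=1}^n\big(2r_ig(\mathbf X_i)-g(\mathbf X_i)^2\big)=\mathrm{RSS}(f_0^T)-\mathrm{RSS}(f_0^T+g).$$
Define $\nu=\sum_Rp^{-|R|}\,\delta_R\otimes\pi_R$ and $H(\theta)=p^{-(a-1)|R|}L(f)$. The measure $\nu$ has total mass at most $3$, and $\Pi=H\nu/\mathcal Z$ for a normalizing constant $\mathcal Z$. The accepted part of the Refresh kernel is, up to constant factors,
$$p^{|R\cap R'|}\min\{1,H(\theta')/H(\theta)\}\,\nu(d\theta'). \tag{3}$$
Constants $C,c_0>0$ may change from line to line.

## B The likelihood gained by overfitting

We show that the best $m$ irrelevant variables multiply the likelihood by $p^{mv(T)+o(1)}$, and that some nearly optimal pool is hard to leave.

### B.1 Three elementary facts

**(F.1) Nets and prior mass.** The denominator of $\phi$ is at least $\sigma(-1)/n$ when $\gamma\ge1/n$. Hence, for given supports, the map from parameters to networks is $n^C$-Lipschitz into $C^1$ on the admissible parameter ranges. Each pool therefore has an $n^{-2}$-net in $\|\cdot\|_\infty$ consisting of $\exp(O(K_{\max}\log n))=p^{o(1)}$ admissible networks. Perturbations of size $n^{-2}$ change RSS by $o(1)$, uniformly.

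Suppose that $f$ has at most $K_{\max}$ nodes, parameters in the ranges of (S.3), and $\|f\|_{C^1}\le3\xi/4$. A parameter box of side $n^{-C}$ at $f$ is admissible, and each prior density on it is at least $n^{-C'}$. So the $n^{-2}$-ball around $f$ has $\pi_R$-mass at least $p^{-o(1)}$.

**(F.2) Uniform law of large numbers.** The nets of all pools together have $e^{o(n)}$ elements. By Bernstein's inequality, uniformly over pools and admissible $f$,
$$\mathrm{RSS}(f)/n=w(T)+\|f-f_0^T\|^2+o(1).$$
The same holds for $f=f_0^T$. Consequently, $L_{T'}\ge e^{c_0n}L_T$ whenever $w(T')<w(T)$, and $\nu\le e^{Cn}\Pi$.

**(F.3) A moment inequality.** Suppose that $\mathbb E[r\mid\mathbf X_U]=0$. Let $g,\psi$ be functions of $\mathbf x_U$ bounded by $\delta\le1$, and let $0<\lambda\le\sigma_\epsilon^{-2}$. Then
$$\log\mathbb E\,e^{\lambda(2rg-g^2)+r\psi}\le\tfrac12\mathbb E\big[r^2(2\lambda g+\psi)^2\big]-\lambda\|g\|^2+C\delta(\|g\|^2+\|\psi\|^2). \tag{4}$$
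This follows from $e^z\le1+z+z^2/2+|z|^3e^{|z|}/6$, because $r$ is a bounded variable plus independent Gaussian noise.

### B.2 Upper bound

**Lemma B.1.** *For each $T$ and $0\le m\le D-|T|$, we have $\sum_{|N|=m}\Lambda(T\cup N)\le p^{mv(T)+o(1)}$.*

*Proof.* Fix $0<\lambda<1/(2W(T))$ and a small $\delta>0$. Let $\mathcal G_R$ consist of $0$ and of the functions $f-f_0^T$, with $f$ in the net of $R$, that are bounded by $\delta$. Put $M_R=\sum_{g\in\mathcal G_R}e^{\lambda G(g)}$.

We have $\mathbb E[r^2g^2]\le W(T)\|g\|^2$, so (4) with $\psi=0$ gives $\mathbb Ee^{\lambda G(g)}\le1$ for small $\delta$. Markov's inequality yields
$$\sum_{|N|=m}M_{T\cup N}\le p^{m+o(1)}. \tag{5}$$
In particular, $G_R^*=\max_{\mathcal G_R}G$ satisfies $0\le\lambda G_R^*\le(D+o(1))\log p$.

If $L(f)\ge L_T$, then $\|f-f_0^T\|=o(1)$ by (F.2). These functions have bounded Lipschitz constants and at most $D$ arguments, so $\|f-f_0^T\|_\infty=o(1)$ as well. The net approximation of $f-f_0^T$ thus lies in $\mathcal G_R$, and
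$$\log\Lambda(R)\le\frac{G_R^*}{2w(T)}+o(\log p).$$
Given $\varepsilon>0$, taking $\lambda$ close enough to $1/(2W(T))$ gives, for every sufficiently small fixed $\delta$,
$$\Lambda(R)^{1/v(T)}\le p^{\varepsilon}M_R\qquad\text{for all }R=T\cup N. \tag{6}$$
Combine (5), (6) and the inequality $\sum x_i^v\le(\sum x_i)^v$ for $v\ge1$. ∎

### B.3 Lower bound

**Lemma B.2.** *Fix $T$ and $\varepsilon>0$.*

*(a) The set $B(T)$ of states with pool $T$ and $L\ge L_Tp^{-\varepsilon}$ has $\nu$-measure at least $p^{-|T|-o(1)}$.*

*(b) Let $m\le D-|T|$ be an integer and $0<c<m$. The set $B(T,m,c)$ of states in $\Omega_T$ with $|N|=m$ and $L\ge L_Tp^{cv(T)-\varepsilon}$ has $\nu$-measure at least $p^{-|T|-c-o(1)}$.*

*Proof.* (a) The error $\Delta=f_n^T-f_0^T$ satisfies $n\|\Delta\|_\infty^2=o(\log p)$. By Chebyshev's inequality, $G(\Delta)=o(\log p)$. Apply (F.1) at $f_n^T$.

(b) **Step 1: test functions.** Fix a small $\iota>0$. Choose a cube in $[0,1]^T$, of side at most $\iota^2$, on which $\mathrm{Var}(Y\mid\mathbf X_T)\ge W(T)-\iota$. Steep sigmoids approximate step functions in $L^2$. So there is a fixed network $u$ on $T$, of norm one, within distance $\iota$ of the $L^2$-normalized indicator of the cube. If $T=\emptyset$, take $u=1$.

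Let $\chi$ be $\phi(\cdot\mid1/2,1)=1-2\sigma(\cdot-1/2)$ scaled to norm one. It is odd about $1/2$. Put
$$\psi_N=u(\mathbf x_T)\prod_{k\in N}\chi(x_k),\qquad \widetilde W=\mathbb E[r^2\psi_N^2]\in[W(T)-C\iota,\ W(T)].$$
If $g$ does not depend on some coordinate $j\in T\cup N$, then
$$|\mathbb E[r^2\psi_Ng]|\le C\iota\|g\|. \tag{7}$$
For $j\in N$, the left side is zero. For $j\in T$, use the boundedness of $\mathbb E[r^2\mid\mathbf X]$ and replace $u$ by the normalized indicator. Then apply Cauchy–Schwarz with $\|g\,\mathbb I(x_j\in I)\|\le\iota\|g\|$, where $I$ is the $j$th side of the cube.

**Step 2: counting.** Put $\tau=(2c\widetilde W\log p/n)^{1/2}$ and
$$E_N=\Big\{\sum_ir_i\psi_N(\mathbf X_i)\ge n\tau\Big\}.$$
Condition on the responses, the relevant inputs and all $|X_{i,k}-1/2|$. The sum becomes $\sum_iz_{i,N}\zeta_{i,N}$, where the $z_{i,N}$ are fixed and $\zeta_{i,N}=\prod_{k\in N}\mathrm{sign}(X_{i,k}-1/2)$. The vectors $(\zeta_{i,N})_i$ are uniform on $\{\pm1\}^n$ and pairwise independent for distinct $N$.

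Uniformly in $N$, we have $\sum_iz_{i,N}^2=n\widetilde W(1+o(1))$ by Bernstein's inequality, and $\sum_iz_{i,N}^4=O(\sum_ir_i^4)=O(n)$. Hence, for each real $t$,
$$\sum_i\log\cosh\big(tz_{i,N}\sqrt{\log p/n}\big)=(t^2\widetilde W/2+o(1))\log p .$$
The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998) gives a large deviation principle for $(n\log p)^{-1/2}\sum_iz_{i,N}\zeta_{i,N}$, with speed $\log p$ and rate $x^2/(2\widetilde W)$. It applies along any sequence of sets $N$, so $E_N$ has conditional probability $p^{-c+o(1)}$ uniformly. By pairwise independence and Chebyshev's inequality, $E_N$ occurs for at least $p^{m-c-o(1)}$ sets $N$.

**Step 3: the gain.** On $E_N$, take $f=f_n^T+\tau\psi_N$. Since $\sum_i\psi_N(\mathbf X_i)^2=n(1+o(1))$ uniformly,
$$G(f-f_0^T)\ge n\tau^2-o(\log p),\qquad\text{so}\qquad L(f)\ge L_T\,p^{c\widetilde W/w(T)-o(1)} .$$
As $\tau\to0$, (F.1) applies at $f$. The same likelihood bound therefore holds on a set of $\pi_{T\cup N}$-mass $p^{-o(1)}$. Sum over these $N$ with weight $p^{-|T|-m}$, and take $\iota$ small. ∎

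### B.4 An isolated pool

**Lemma B.3.** *Let $m=D-|T|\ge1$ and $\varepsilon>0$. With probability tending to one, there is a pool $R=T\cup N$ of size $D$ with $Z(R)\ge L_Tp^{mv(T)-\varepsilon}$ and the following property. For every $T'\subseteq R_0$ with $w(T')=w(T\cup T')=w(T)$,*
$$\sum_{R'=T'\cup N'\ne R}p^{-|N'\setminus N|}\Lambda(R')^{1/v(T')}\le p^{\varepsilon}.$$

*Proof.* For such $T'$, the residual $r$ is the same for $T$ and $T'$, and $\mathbb E[r\mid\mathbf X_{R\cup R'}]=0$. Choose $\lambda<1/(2W(T'))$ so that (6) holds for $T'$ with $\varepsilon/2$.

Since $|R|=D$, every pool $R'\ne R$ omits a coordinate of $R$. Thus (7) applies to each $g\in\mathcal G_{R'}$. With $t=\tau/\widetilde W$ and $\psi=t\psi_N$, the right side of (4) is at most
$$\big(2\lambda^2W(T')-\lambda+C(\iota+\delta)\big)\|g\|^2+t^2\big(\widetilde W/2+C(\iota+\delta)\big).$$
The first term is nonpositive for small $\iota,\delta$. Also, $\mathbb I(E_N)\le\exp(t\sum_ir_i\psi_N(\mathbf X_i)-nt\tau)$ and $nt\tau=nt^2\widetilde W=2c\log p$. Therefore
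$$\mathbb E\big[\mathbb I(E_N)e^{\lambda G(g)}\big]\le p^{-c+C(\iota+\delta)}.$$
The weights $p^{-|N'\setminus N|}$ have a bounded sum over $N'$, so
$$\mathbb E\sum_{|N|=m}\mathbb I(E_N)\sum_{R'\ne T\cup N}p^{-|N'\setminus N|}M_{R'}\le p^{m-c+C(\iota+\delta)+o(1)}.$$
Take $m-c$, $\iota$ and $\delta$ small enough for all of the finitely many $T'$. By Markov's inequality and (6), the stated sum is at most $p^\varepsilon$ for every $N$ for which $E_N$ occurs. Such an $N$ exists by Step 2 above, and Step 3 bounds $Z(R)$. ∎

## C Proof of Theorem 3.1

### C.1 Posterior masses

Lemmas B.1 and B.2(a) give
$$\mathcal Z\,\Pi(\Omega_T,\ |N|=m)\le L_T\,p^{-a|T|+(v(T)-a)m+o(1)},\qquad \mathcal Z\,\Pi(R=T)\ge L_T\,p^{-a|T|-o(1)}. \tag{8}$$
By (F.2), $\Pi(\Omega_T)\le e^{-c_0n}$ for $T\ne R_0$. Since $v(R_0)=1$, we get $\Pi(R=R_0)\ge p^{-o(1)}$ for $a=1$, and $\Pi(R=R_0)\to1$ for $a>1$.

### C.2 A criterion for rapid mixing

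**Lemma C.1.** *Fix $e\ge0$ and $\varepsilon>0$. Suppose that for each $T\subseteq R_0$ there are a number $H_T$ and a set $B_T\subseteq\Omega_{T'}$, where $T'\supsetneq T$ if $T\ne R_0$ and $T'=R_0$ otherwise, such that*

- *(i) $H\ge H_T$ on $B_T$, and $H\le p^\varepsilon H_T$ on $\Omega_T$;*
- *(ii) $\nu(B_T)\ge p^{-|T|-e-\varepsilon}$;*
- *(iii) $\int_{\Omega_T}H\,d\nu\le p^\varepsilon H_T\,\nu(B_T)$ if $T\ne R_0$.*

*Then $t_{\rm mix}(P_*)\le p^{e+(s+3)\varepsilon}$ for large $n$.*

*Proof.* Let $\nu_T$ be $\nu$ conditioned on $B_T$. By (3), (i) and (ii), accepted Refresh moves alone give
$$P_*(\theta,\cdot)\ge c_0p^{-e-2\varepsilon}\nu_T\qquad(\theta\in\Omega_T). \tag{9}$$
By (i) and (iii), $\Pi(\Omega_T)\nu_T\le p^\varepsilon\Pi$ for $T\neq R_0$.

Take $F\in L^2(\Pi)$, shifted so that $\int F\,d\nu_{R_0}=0$. Put $I_T=\int_{\Omega_T}F^2d\Pi$ and
$$\mathcal E=\tfrac12\iint(F(\theta)-F(\theta'))^2P_*(\theta,d\theta')\,\Pi(d\theta).$$
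Jensen's inequality and (9) give $I_{R_0}\le Cp^{e+2\varepsilon}\mathcal E$. For $T\ne R_0$, integrate $F(\theta)^2\le2(F(\theta)-F(\theta'))^2+2F(\theta')^2$ against $\Pi|_{\Omega_T}\otimes\nu_T$ to obtain
$$I_T\le Cp^{e+2\varepsilon}\mathcal E+2p^\varepsilon I_{T'} .$$
Downward induction on $|T|$ gives $\mathrm{Var}_\Pi F\le Cp^{e+(s+2)\varepsilon}\mathcal E$, which bounds the inverse spectral gap.

From any state, (9) shows that a Refresh move is accepted within $t_1=\lceil p^{e+3\varepsilon}\rceil$ steps with probability $1-o(1)$. By (3), (F.2) and invariance of $\Pi$, the law at time $t_1$ restricted to that event is at most $t_1e^{Cn}\Pi$. The kernel is lazy, so $L^2$ contraction over a further $Cn\,p^{e+(s+2)\varepsilon}$ steps completes the proof. ∎

### C.3 Verifying the upper bounds

We verify (i)–(iii) for arbitrarily small $\varepsilon$, using Lemma B.2 with a smaller tolerance. We take $H_T$ to be the lower bound on $H$ given by the definition of $B_T$.

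**Case 1: $T=R_0$.** Take $B_T=B(R_0)$. By Lemma B.1, $H\le H_T\,p^{(2-a)_+(D-s)+\varepsilon}$ on $\Omega_{R_0}$. For $a\ge2$, this gives (i) and (ii) with $e=0$. For $a=1$, it gives (9) directly from (3), with $e=D-s$. This suffices, because Lemma C.1 uses its assumptions on $R_0$ only through (9).

**Case 2: $T'$ improves on $T$.** Take $B_T=B(T')$. Then (ii) holds with $e=|T'\setminus T|$. By (F.2) and Lemma B.1, $H_T\ge e^{c_0n}\sup_{\Omega_T}H$, which gives (i) and (iii).

**Case 3: $a=1$ and $T\ne R_0$.** Let $e_T$ be the inner minimum in $\mu_D$, and let $m=D-|T|$. The choice $T'=R_0$ shows that $e_T\le s-|T|\le m$. If a minimizer improves on $T$, use Case 2.

Otherwise $e_T<m$, and a minimizer satisfies $T'\supsetneq T$ and $L_{T'}=L_T$. Moreover,
$$c:=mW(T)/W(T')=e_T-|T'\setminus T|<D-|T'| .$$
Take $B_T=B(T',D-|T'|,c)$. Then (ii) holds with $e=e_T$. Since $cv(T')=mv(T)$, Lemma B.1 gives (i). By (8),
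$$\int_{\Omega_T}H\,d\nu\le L_T\,p^{mv(T)-|T|-m+o(1)},$$
so (iii) follows from $e_T\le m$. As $e_{R_0}=D-s$, this proves the upper bound in part 1.

**Case 4: $a\ge2$, $w(T')=w(T)$ and $W(T')\ge3aD\,W(T)$.** Here $T\subsetneq T'\subsetneq R_0$, so $|T'|<D$. Take $B_T=B(T',1,1/2)$. Then (ii) holds with $e=|T'\setminus T|+1/2$, and $\nu(B_T)\ge p^{-D}$. Also
$$v(T')/2-(a-1)D\ge Dv(T)+D,$$
while $H\le L_Tp^{Dv(T)+o(1)}$ on $\Omega_T$. This gives (i) and (iii). Cases 1, 2 and 4 prove part 2.

### C.4 Verifying the lower bounds

For a blind kernel $P$, write $\Phi(A,A')=\int_AP(\theta,A')\,d\Pi$. We use the standard bottleneck bound (Levin & Peres, 2017)
$$t_{\rm mix}(P)\ge\frac{\Pi(A)\Pi(A^c)}{4\,\Phi(A,A^c)}. \tag{10}$$
It follows by starting from $\Pi$ conditioned on the smaller of $A$ and $A^c$. By (1), a step from $\Omega_T$ to $\Omega_{T'}$ has probability at most $Cp^{-|T'\setminus T|}$.

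**Lemma C.2.** *Let $a\ge1$, and suppose that $h=(D-|T|)v(T)-(a-1)D>0$. Every blind kernel has $t_{\rm mix}\ge p^{e-o(1)}$, where*
$$e=\min_{T\subseteq T'\subseteq R_0}\Big\{|T'\setminus T|+\frac{h}{v(T')}\,\mathbb I\big(w(T')=w(T)\big)\Big\}.$$

*Proof.* Let $A$ be the set of states whose pool is the pool $R$ of Lemma B.3. Since $R\ne R_0$, we have $\Pi(A^c)\ge p^{-o(1)}$. By reversibility and (1), the flow from $A$ to a pool $R'$, divided by $\Pi(A)$, is at most
$$Cp^{-|R'\setminus R|}\min\{1,\ p^{(a-1)D}Z(R')/Z(R)\}.$$
We sum this over the pools $R'\ne R$ with a given relevant part $T'$, which need not contain $T$.

- If $w(T\cup T')<w(T)$, the sum is at most $Cp^{-|T'\setminus T|}\le Cp^{-e}$.
- If $w(T\cup T')=w(T)<w(T')$, it is at most $e^{-c_0n}$ by (F.2) and Lemma B.1.
- Otherwise the three values of $w$ are equal. Using $\min\{1,x\}\le x^{1/v(T')}$ and Lemma B.3, the sum is at most $Cp^{-|T'\setminus T|-h/v(T')+2\varepsilon}$. Since $v(T')\le v(T\cup T')$, this is at most $Cp^{-e+2\varepsilon}$.

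Now apply (10). ∎

For $a=1$ and $|T|<D$, the exponent in Lemma C.2 is $e_T$. If $|T|=D$, then $e_T=0$. This proves the lower bound in part 1.

For part 3, choose $T$ attaining $\ell$. Let $T_*$ be the union of the sets $S\subseteq T$ with $f_{0,S}\ne0$, so that $w(T_*)=w(T)$. If $|T'\setminus T_*|<\ell$, then $w(T'\cup T_*)=w(T_*)$. Hence $w(T')=w(T_*)$ if $T'\supseteq T_*$, and $w(T')>w(T_*)$ otherwise.

Let $A$ be the union of the $\Omega_{T'}$ with $T'\supseteq T_*$ and $k:=|T'\setminus T_*|<\ell$. Then $\Pi(A^c)\to1$. Since $a\ge v(T')$, (8) gives $\Pi(\Omega_{T'})\le p^{-ak+o(1)}\Pi(A)$ for each such $T'$. From $\Omega_{T'}$, a step to a pool with at least $\ell$ relevant variables outside $T_*$ has probability at most $Cp^{-(\ell-k)}$. All other states outside $A$ have total mass at most $e^{-c_0n}\Pi(A)$, which bounds the flow into them. Thus $\Phi(A,A^c)\le p^{-\ell+o(1)}\Pi(A)$. Together with (10) and part 2, this proves part 3. ∎

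## D Proof of Theorem 3.2

The key fact is that a curve built from sigmoids cannot move on a sphere. For polynomials, the analogous fact is seen from the leading coefficient of the square, an idea used by Andoni et al. (2014). We use poles instead. A uniform constant requires us to treat colliding parameters, which produce derivatives of $\sigma$.

**Lemma D.1.** *Let $(\alpha_c,u_c)$ be finitely many distinct points of $(0,\infty)\times\mathbb R$, and let*
$$F(t)=a_0+\sum_{c,k}P_{c,k}(t)\,\sigma^{(k)}(\alpha_ct+u_c)$$
*be a finite sum, where $a_0\in\mathbb R^J$ and the $P_{c,k}$ are polynomials with coefficients in $\mathbb R^J$, not all zero. Then $|F(t)|^2$ is not constant on $[0,1]$.*

*Proof.* It suffices to find a pole of the meromorphic function $F(z)\cdot F(z)$, where the product is bilinear. Among the indices $c$ that carry a nonzero polynomial, choose one with the largest $\alpha_c$. Let $k$ be maximal with $P=P_{c,k}\ne0$.

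The function $\sigma(\alpha_cz+u_c)$ has simple poles at $z_q=(-u_c+i\pi q)/\alpha_c$ for odd $q$. Another such index $c'$ shares $z_q$ only if $u_{c'}/\alpha_{c'}=u_c/\alpha_c$ and $q\alpha_{c'}/\alpha_c$ is an integer. The first condition forces $\alpha_{c'}<\alpha_c$, and then the second holds for at most one prime $q$.

So for all large primes $q$, the coefficient of $(z-z_q)^{-2k-2}$ in $F\cdot F$ is a nonzero multiple of $P(z_q)\cdot P(z_q)$. The polynomial $P\cdot P$ is positive somewhere on $\mathbb R$, so it has finitely many zeros. ∎

**Lemma D.2.** *There is $\delta=\delta(K_0,\gamma_-,\gamma_+)>0$ with the following property. Let $F(t)=a_0+\sum_{k\le K_0}a_k\phi(t\mid b_k,\gamma_k)$ have coefficients in a real Hilbert space, with $b_k\in[0,1]$ and $\gamma_k\in[\gamma_-,\gamma_+]$. If $\int_0^1|F|^2=1$ and $\int_0^1|F-a_0|^2\ge1/K_0$, then $\max_t|F(t)|^2\ge1+\delta$.*

*Proof.* We may take the space to be $\mathbb R^{K_0+1}$. Suppose that a sequence $F_l$ satisfies the hypotheses and $\max|F_l|^2\to1$. Write $F_l$ in terms of $1$ and $K_0$ functions $\sigma(\alpha t+u)$. Their parameters lie in a compact subset of $(0,\infty)\times\mathbb R$. Pass to a subsequence along which they converge, and group them by their limits $(\alpha_c,u_c)$.

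Consider a group with parameters $(\alpha_1,u_1),\dots,(\alpha_k,u_k)$. By Newton's interpolation formula in each variable, its functions lie in the span of the $k^2$ divided differences
$$[\alpha_1,\dots,\alpha_{i+1}]_\alpha\,[u_1,\dots,u_{j+1}]_u\ \sigma(\alpha t+u),\qquad0\le i,j<k,$$
where repeated nodes are allowed. These converge uniformly on $[0,1]$ to $t^i\sigma^{(i+j)}(\alpha_ct+u_c)/(i!\,j!)$.

By Lemma D.1, these limits over all groups, together with $1$, are linearly independent. The Gram matrices therefore converge to a nonsingular matrix, and the coefficients of $F_l$ are bounded. A subsequence converges uniformly to a nonconstant $F$ of the form in Lemma D.1. It has $|F|^2\le1$ and $\int|F|^2=1$, so $|F|^2\equiv1$. This is a contradiction. ∎

**Proof of Theorem 3.2.** For $T\subsetneq R_0$, put $V(T)=W(T)-\sigma_\epsilon^2$. Then $V(T)\ge w(T)-\sigma_\epsilon^2\ge\rho$. We claim that for some $j\in R_0\setminus T$, either $T\cup\{j\}$ improves on $T$ or $V(T\cup\{j\})\ge(1+\delta)V(T)$.

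Fix $\mathbf x_T$ attaining $W(T)$, and let $h=f_0(\mathbf x_T,\cdot)-f_0^T(\mathbf x_T)$. This is a network in the remaining variables, with at most $K_0$ nodes, all of nonempty support, and $\|h\|^2=V(T)$. Nodes with different supports are orthogonal, so one support carries at least $V(T)/K_0$ of the squared norm. Choose $j$ in it.

Let $F(t)$ be $h$ with $x_j=t$, viewed as an element of $L^2$ of the other variables. Lemma D.2 gives $\max_t|F(t)|^2\ge(1+\delta)V(T)$. If $T\cup\{j\}$ does not improve on $T$, then
$$|F(t)|^2=\mathrm{Var}(f_0\mid\mathbf X_T=\mathbf x_T,\ X_j=t).$$
This proves the claim.

After at most $k$ applications of the claim, we reach a set $T'$ that either improves on $T$ or satisfies
$$W(T')\ge(1+\delta)^kV(T)\ge\frac{(1+\delta)^k}{1+\sigma_\epsilon^2/\rho}\,W(T).$$
Hence $\ell_M\le1+\log\big(M(1+\sigma_\epsilon^2/\rho)\big)/\log(1+\delta)$ for $M\ge1$. Apply Theorem 3.1(2). ∎

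## E Proofs for Section 4

Put $A=1+\sigma_\epsilon^2/\rho$ and $\kappa_T=\prod_{j\in T}\kappa_j$. By (2), for $T\subsetneq R_0$,
$$L_T=L_\emptyset,\qquad v(T)=1+(\kappa_T-1)/A\in[\kappa_T/A,\ \kappa_T]. \tag{11}$$

### E.1 Proof of Theorem 4.1

By (11), $\ell_M\le\lceil\log_\kappa(AM)\rceil$. Theorem 3.1(2) gives the upper bound.

For the lower bound, put $t_0=\lceil\log_\kappa(2aA)\rceil$. We may assume $d>2t_0$, by enlarging $C$. Take $|T|=t_0$. Then $v(T)\ge2a$, so the quantity $h$ in Lemma C.2 satisfies
$$h\ge Dv(T)/2-(a-1)D\ge Dv(T)/(2a).$$
Also $v(T')\le\kappa^{|T'\setminus T|}v(T)$ for $T\subseteq T'\subsetneq R_0$. The exponent in Lemma C.2 is thus at least
$$\min\Big\{d-t_0,\ \inf_{x\in\mathbb R}\big(x+D\kappa^{-x}/(2a)\big)\Big\}.$$
The infimum equals $\log_\kappa D$ plus a constant depending only on $\kappa$ and $a$. ∎

### E.2 Proof of Theorem 4.2

We apply Appendix B with cap $d$, and now write $D$ for the current cap. Put $\bar\kappa_t=\max_{|T|=t}\kappa_T\ge\kappa^t$. Call $\log_p(H/L_\emptyset)$ the *level* of a state. Lemmas B.1 and B.2 and formula (3) give two facts for $T,T'\ne R_0$.

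- **(L.1)** A state in $\Omega_T$ has level at most $(D-|T|)v(T)+1$.
- **(L.2)** Let $0<c<m\le D-|T'|$. From $\Omega_T$, one step reaches level at least $cv(T')-(a-1)D-1/2$ with probability at least $p^{-|T'\setminus T|-c-o(1)}$, unless the level is already that high.

Let $D_1\ge7$ be an integer, and set $C=D_1+2$. The numerical inequalities in Steps 2 and 3 compare exponential with polynomial growth. They hold once $D_1$ is large in terms of $\kappa,a,A$ alone.

**Step 1: the level cannot fall far.** Put $D'=\max\{D,D_1\}$. Fix a state $\theta$, and let $B=\{H\le p^{-5D'}H(\theta)\}$. Then $\mathcal Z\,\Pi(B)\le3p^{-5D'}H(\theta)$. By (3), the accepted part of a step from $\theta$ is at most a constant times $p^D\mathcal Z\,\Pi/H(\theta)$.

Decompose according to the first accepted move and use invariance of $\Pi$. The probability of being in $B$ after $t$ steps is then $O(tp^{-4D'})$. A union bound over pairs of times in a stage gives $O(p^{3C-4D'})=o(1)$. So, with probability tending to one, the level never falls more than $5D'$ below its running maximum within a stage.

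We now prove by induction that, for $D_1\le D<d$, the level reaches $y_D=\bar\kappa_{D-1}/(5A)$ during stage $D$. For $D=D_1$, apply (L.2) with $m=1$, $c=1/2$ and a set $T'$ attaining $\bar\kappa_{D-1}$. Each step succeeds with probability at least $p^{-D_1}$, so $p^C$ steps suffice.

**Step 2: few irrelevant variables are held.** Let $D_1<D\le d$, and assume the claim for $D-1$. By Step 1, the level is at least $y_{D-1}-10D$ throughout stage $D$. For a visited state in $\Omega_T$ with $T\neq R_0$, put $m=D-|T|$. By (L.1) and (11),
$$m\kappa_T\ge\bar\kappa_{D-2}/(6A). \tag{12}$$
Since $\kappa_T\le\kappa^{2-m}\bar\kappa_{D-2}$ when $m\ge2$, it follows that $1\le m\le D_1$.

**Step 3: progress when $D<d$.** There are two cases.

If $\kappa_T\ge\bar\kappa_{|T|}/2$, add the $m-1$ missing relevant variables with the largest $\kappa_j$. The resulting set has $\kappa_{T'}\ge\bar\kappa_{D-1}/2$. By (L.2), with one irrelevant variable and $c=1/2$, the level reaches
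$$\bar\kappa_{D-1}/(4A)-aD\ge y_D$$
with probability at least $p^{-D_1}$.

Otherwise, compare $T$ with a set attaining $\bar\kappa_{|T|}$. Exchanging one variable gives a set $T'$ with $\kappa_{T'}\ge2^{1/D}\kappa_T$. Apply (L.2) with $c$ so close to $m$ that $(m-c)v(T')\le1/2$. By (L.1), (11) and (12), with probability at least $p^{-D_1-1-o(1)}$ the level rises by at least
$$m\kappa_T(2^{1/D}-1)/A-aD-2\ge6D .$$
By Step 1, this raises the running maximum by at least $D$.

A number of successes independent of $p$ therefore brings the level to $y_D$. They occur within $p^C$ steps with probability tending to one, which completes the induction.

**Step 4: the last stage.** At cap $d$, every visited state has $d-|T|\le D_1$. This follows from Step 2 if $d>D_1$, and is trivial otherwise. By Lemma B.2(a) and (3), each step reaches $H\ge L_{R_0}p^{-ad}$ with probability at least $p^{-D_1-o(1)}$, unless the chain is already there. Hence this happens during the stage with probability tending to one.

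By (F.2) and Lemma B.1, every state with a pool other than $R_0$ has $H\le e^{-c_0n}L_{R_0}$. Step 1 then shows that the pool remains $R_0$ until the stage ends. ∎
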